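# Beyond Isolation: Sharp Smoothed Counts of Near-Optimal Vertices for Conformal Regret Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal regret sets reduce robust re-optimization to a search over the vertices of a linear program whose predicted cost is within a calibrated threshold of the optimum. Such vertices are few in experiments and exponentially many in the worst case. We determine how many there are when the data are randomly perturbed. Let the program have $n$ variables, and let $t\le n$ be the threshold measured in units of the perturbation. If the costs and right-hand side are perturbed, then for every constraint matrix the expected number of near-optimal vertices is at most
$$\exp\Big(O\big((n^2t\log(en/t))^{1/3}\big)\Big).$$
The bound involves no condition number, diameter, or bit size. A matching construction shows that the exponent is optimal, including its logarithm. For 0/1 polytopes and integral polytopes in standard form, perturbing the costs suffices. There we prove the bound $\sum_k\binom nk(2t)^k/k!\le e^{2\sqrt{2nt}}$, and the cube attains this sum exactly for $t\le1/2$. As a consequence, the size of conformal regret refinement is controlled by the SPO+ risk of the predictor.

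## 1 Introduction

A predict-then-optimize system solves a linear program (LP) with a forecast $\hat c$ in place of the unknown cost vector. Zhao, Jiang, and Qi (2026a) protect such a system by calibrating a threshold $\eta$ for the SPO+ loss and minimizing worst-case regret over the resulting set of costs. Up to closure, that set is a union of polyhedral pieces, one for each vertex whose predicted cost is within $\eta/2$ of the optimum. The number of these *active* vertices governs both the search that finds them and the size of the LP solved afterward.

Their main knapsack instances have about $10^6$ vertices, of which about 45 are active on average. On a cube with $\hat c$ close to zero, however, all $2^n$ vertices are active. The same count governs vertex-ranking algorithms (Murty 1968) and bounds the number of improving pivots from a warm start. We therefore ask: *once a random perturbation has removed coincidences in the data, how many vertices of an LP can be nearly optimal?*

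Isolation lemmas identify thresholds so small that the answer is one. A calibrated threshold is usually much larger. Two difficulties then arise: a union bound over vertices has exponentially many terms, and a real constraint matrix can have arbitrarily ill-conditioned bases. We handle both by charging each near-optimal vertex to the coordinates on which its basis differs from the optimal basis. The determinant of the corresponding block pivot enters primal and dual volumes with opposite exponents, so it cancels.

The paper makes three contributions.

- **A sharp cube-root law for all linear programs.** We bound the expected count uniformly over constraint matrices, which are left unperturbed (Theorem 1). We prove a lower bound whose exponent matches up to a constant for every dimension and threshold (Theorem 2).

- **An exact square-root law for integral vertices.** With independent costs of bounded density, every 0/1 set and every integral polytope in standard form obeys one explicit bound. The unconstrained cube attains it for small thresholds (Theorem 3).

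- **Complexity guarantees for conformal regret refinement.** We bound the expected logarithm of the number of active pieces in terms of SPO+ risk (Theorem 4). For 0/1 polytopes with independent relative forecast errors of size $\varepsilon$, the bound is $O(n\varepsilon)$. No valid list of candidate optimizers can improve this order (Proposition 1).

## 2 Related Work

**Conformal regret sets.** Elmachtoub and Grigas (2022) introduced SPO+ as a training loss. Zhao, Jiang, and Qi (2026a) use it as a conformal score and give an output-sensitive algorithm, while noting that the output can be exponentially large. Zhao, Jiang, and Qi (2026b) extend the score to convex programs and split it into three optimality gaps. We use that identity in Theorem 4.

**Isolation and near-optimal solutions.** The isolation lemma of Mulmuley, Vazirani, and Vazirani (1987) was extended to integer vectors by Klivans and Spielman (2001) and to continuous weights by Beier and Vöcking (2006). Faber and Harris (2026) determine its discrete extremal case, and Friedlander (2026) studies stability radii over 0/1 polytopes. These results concern the nearest competitor of the optimum. Röglin and Teng (2009) treat gaps involving a constant number of solutions.

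The closest result to Theorem 3 is due to Borst et al. (2020), building on Dey, Dubey, and Molinaro (2021). They bound branch-and-bound trees for random binary programs with $m$ constraints and integrality gap $G$ by $n^{O(m)}e^{2\sqrt{2nG}}$. We count feasible solutions rather than tree nodes, and obtain the same exponential factor for arbitrary feasible sets, without the factor $n^{O(m)}$.

**Smoothed analysis of linear programming.** Spielman and Teng (2004) introduced smoothed analysis. Their study of termination (Spielman and Teng 2003) bounds the gap to the second-best vertex when the matrix is also perturbed. Kelner and Spielman (2006) and Bach et al. (2025) perturb right-hand sides and count the vertices on one shadow path, in terms of geometric parameters of the polytope. We know of no earlier subexponential bound on all near-optimal vertices of a general LP.

## 3 Problem Setup and Perturbation Models

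### 3.1 Near-Optimal Vertices and Active Pieces

Let $\mathcal X\subseteq\mathbb R^n$ be a polyhedron with vertex set $\mathcal V$. For a cost vector $c$ and a threshold $\tau>0$, define
$$\Delta(v):=c^\top v-\min_{x\in\mathcal X}c^\top x,\qquad \mathcal V_\tau:=\{v\in\mathcal V:\Delta(v)\le\tau\}.$$
The margin $\Gamma$ is the gap of the second-best vertex, or $+\infty$ if there is none. If the LP has no optimum, we set $\mathcal V_\tau=\varnothing$ and $\Gamma=+\infty$.

For a nonempty polytope, let $x^*(c)$ be an optimal vertex. The SPO+ score of a forecast $\hat c$ is
$$s_{\mathrm{SPO+}}(c,\hat c):=\max_{x\in\mathcal X}(c-2\hat c)^\top\big(x-x^*(c)\big).$$
Given $N$ calibration scores and a level $\alpha\in[1/(N+1),1)$, let $\eta$ be the $\lceil(N+1)(1-\alpha)\rceil$-th smallest score. We use three facts from Zhao, Jiang, and Qi (2026a, Theorems 1–4 and Propositions 3–5).

1. The active pieces are indexed by $\mathcal A:=\mathcal V_{\eta/2}$, computed with the cost $\hat c$. Under exchangeability, $\mathcal A$ contains $x^*(c)$ with probability at least $1-\alpha$.
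2. An adjacency search finds $\mathcal A$ by expanding only active vertices. Dualizing their fixed-piece oracle then expresses minimax regret over $\mathcal X$ as one LP of size $\mathrm{poly}(n)\,|\mathcal A|$, when $\mathcal X$ is given in standard form.
3. If $\eta\le2\Gamma$, the nominal decision has zero worst-case regret over the calibrated set.

### 3.2 Two Perturbation Models

A real random variable is **$(\kappa,\sigma)$-smooth** if its law is at most $\kappa$ times a mixture of uniform laws on intervals of length $\sigma$. Necessarily $\kappa\ge1$, and its density is at most $\kappa/\sigma$.

A uniform variable on an interval of length $\sigma$ is $(1,\sigma)$-smooth. A Gaussian with standard deviation $\sigma$ is $(2,\sigma)$-smooth, because its density lies below a step function with steps of length $\sigma$ and integral at most $1+2/\sqrt{2\pi}$.

**General model.** The matrix $A\in\mathbb R^{m\times n}$ has rank $m$ and is otherwise arbitrary, and
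$$\mathcal X=\{x\ge0:Ax=b\},\qquad b=Aw.$$
The $2n$ coordinates of $w$ and $c$ are independent. Each $w_i$ is $(\kappa,\delta)$-smooth and each $c_i$ is $(\kappa,\sigma)$-smooth, with arbitrary locations. After a translation, this amounts to perturbing the cost and the lower bound of each variable.

**Separated model.** The polytope is fixed, and there is an injective map $\chi:\mathcal V\to\{0,1\}^n$ such that
$$\chi_i(u)=1,\ \chi_i(v)=0\quad\Longrightarrow\quad u_i-v_i\ge\delta. \tag{1}$$
The costs $c_i$ are independent, with densities at most $1/\sigma$.

Every 0/1 polytope satisfies (1) with $\delta=1$. A polytope in standard form satisfies it when $\chi$ records the support and $\delta$ is the smallest positive vertex coordinate, the parameter used by Kitahara and Mizuno (2013). Integral polytopes in standard form therefore admit $\delta=1$, however large their coordinates are.

In both models we measure gaps in units of $\delta\sigma$ and write
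$$t:=\frac{\tau}{\delta\sigma},\qquad Z(\beta):=\sum_{v\in\mathcal V}\exp\Big(-\frac{\beta\,\Delta(v)}{\delta\sigma}\Big),$$
with $Z(\beta)=0$ if there is no optimum. For every $\beta>0$,
$$|\mathcal V_\tau|\le e^{\beta t}Z(\beta). \tag{2}$$

The upper bounds of Section 4 also hold when a model is valid only after conditioning on other variables. They thus cover any forecast to which independent noise is added. Adding noise in the same way to calibration and test forecasts preserves exchangeability.

## 4 Counting Near-Optimal Vertices

We first treat arbitrary constraint matrices, then show that the resulting bound is sharp, and finally improve it for separated vertices. All proofs are in the appendix.

### 4.1 Arbitrary Constraint Matrices

Define $\Psi(u):=(u\log(e/u))^{1/3}$ for $0<u\le1$, with $\Psi(0):=0$ and $\Psi(u):=1$ for $u>1$.

**Theorem 1 (Cube-root law).** *In the general model, for every $\beta\ge1$,*
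$$\mathbb E\,Z(\beta)\le\exp\Big(2\kappa^2n\sqrt{3(1+\log\beta)/\beta}\Big). \tag{3}$$
*Consequently, for every $\tau>0$,*
$$\mathbb E\,|\mathcal V_\tau|\le\exp\big(4.5\,\kappa^2\,n\,\Psi(t/n)\big). \tag{4}$$

For $t\le n$, we have $n\Psi(t/n)=(n^2t\log(en/t))^{1/3}$. Both perturbations are needed. If $c=0$, or if the polytope is a sufficiently small cube, every vertex is near-optimal.

The proof rests on an inequality for basis exchanges. Put $L:=\ker A$, and call $B\subseteq[n]$ a basis if $A_B$ is invertible. Fix disjoint sets $J,K\subseteq[n]$ of equal size, and put $I:=J\cup K$ and $O:=[n]\setminus I$. Let $\mathcal D$ be the family of sets $D\subseteq O$ for which both $D\cup J$ and $D\cup K$ are bases. For fixed $w_O$ and $c_O$, define
$$\begin{aligned}
P_D&:=\{p\in L:\ (w+p)_D>0,\ (w+p)_{O\setminus D}=0\},\\
Q_D&:=\{q\in L^\perp:\ (c+q)_D=0,\ (c+q)_{O\setminus D}>0\}.
\end{aligned}$$
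The coordinates $(p_J,q_J)$ parametrize $P_D\times Q_D$.

**Lemma 1 (Exchange inequality).** *For all measurable $f_i,g_i:\mathbb R\to[0,\infty)$,*
$$\sum_{D\in\mathcal D}\int_{P_D\times Q_D}\prod_{i\in I}f_i(p_i)g_i(q_i)\,dp_J\,dq_J\le\prod_{i\in I}\|f_i\|_2\|g_i\|_2 .$$

The left side may have exponentially many terms, yet the right side does not depend on $A$. A union bound is therefore needed only over the leaving set $J$ and the entering set $K$.

**Corollary 1 (Gaussian data and the margin).**

*(i) Let $b\sim\mathcal N(b^0,\delta^2I)$ and $c\sim\mathcal N(c^0,\sigma^2I)$ be independent. For $\{x\ge0:Ax=b\}$, bound (4) holds with $\kappa=2$ and $t=\|A\|_2\,\tau/(\delta\sigma)$. For $\{y\ge0:Wy\le b\}$, it holds with $\kappa=2$ and $t=(1+\|W\|_2^2)\tau/(\delta\sigma)$, where $n$ counts the rows and columns of $W$.*

*(ii) In the general model, $\mathbb P\{\Gamma\le\tau\}\le9\kappa^4n^2t\log(e/t)$ for $t\le1$.*

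### 4.2 Matching Lower Bounds

**Theorem 2 (Sharpness).** *There is an absolute constant $\gamma>0$ with the following property. Let $w$ be uniform on $[0,1]^n$ and let $c$ be an independent standard Gaussian vector. For every $n$ and every $0<\tau\le n$, some constraint matrix satisfies*
$$\mathbb E\,|\mathcal V_\tau|\ge\tfrac12\exp\big(\gamma\,n\,\Psi(\tau/n)\big), \tag{5}$$
*and some constraint matrix satisfies*
$$\mathbb P\Big\{|\mathcal V_\tau|\ge\tfrac14\exp\big(\gamma\,(n^2\tau)^{1/3}\big)\Big\}\ge\tfrac12 . \tag{6}$$
*In both cases, $\mathcal X$ is always a nonempty polytope contained in $[0,2]^n$.*

These instances belong to the general model with $\kappa=2$ and $t=\tau$. Theorems 1 and 2 thus determine the order of the exponent in the worst-case expected count. That count is polynomial in $n$ exactly when $t=O(n^{-2}\log^2n)$, and it is $e^{o(n)}$ exactly when $t=o(n)$. Bound (6) shows that the cube root also governs typical instances of the perturbation.

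### 4.3 Integral and 0/1 Polytopes

**Theorem 3 (Square-root law).** *In the separated model,*
$$\mathbb E\,|\mathcal V_\tau|\le\sum_{k=0}^n\binom nk\frac{(2t)^k}{k!}\le e^{2\sqrt{2nt}},\qquad \mathbb E\,Z(\beta)\le\Big(1+\frac2\beta\Big)^n. \tag{7}$$
*For $\mathcal V=\{0,1\}^n$ and $c$ uniform on $[-\sigma/2,\sigma/2]^n$, the first inequality is an equality whenever $t\le1/2$. For the same instance, $\mathbb E|\mathcal V_\tau|\ge2^{\lfloor\sqrt{nt}/2\rfloor}$ whenever $t\le n$.*

The term $k=1$ is $2nt$, the familiar isolation bound. The later terms count all further competitors. Separation widens the polynomial range from $t=O(n^{-2}\log^2n)$ to $t=O(n^{-1}\log^2n)$.

The theorem also covers the fractional knapsack polytope $\{x\in[0,1]^n:p^\top x\le b\}$, with arbitrary real prices and budget. Split its vertices into $n+1$ classes according to which coordinate, if any, is fractional. Within a class, the remaining 0/1 coordinates determine the vertex, so (1) holds with $\delta=1$. A vertex's gap within its class is at most its global gap. Hence $\mathbb E|\mathcal V_\tau|\le(n+1)e^{2\sqrt{2nt}}$.

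## 5 Active Pieces at the Calibrated Threshold

We now apply the counting bounds with the forecast $\hat c$ as the cost. If the test instance is independent of the calibration sample, (4) and (7) bound $\mathbb E[|\mathcal A|\mid\eta]$ directly. In the general model, the polytope is almost surely nondegenerate, so the adjacency search uses at most $n|\mathcal A|$ pivots. Corollary 1(ii) bounds the probability that the early exit $\eta\le2\Gamma$ fails.

The next theorem replaces the random threshold by the quality of the predictor.

**Theorem 4 (Size of the calibrated active set).** *Suppose that the calibration and test observations $(\mathcal X,\hat c,c)$ are exchangeable, that each $\mathcal X$ is a nonempty polytope, and that $(\mathcal X,\hat c)$ follows one of the two models. Put $\bar t:=\mathbb E[s_{\mathrm{SPO+}}(c,\hat c)]/(\alpha\delta\sigma)$. Then*
$$\mathbb E\log|\mathcal A|\le\begin{cases}4.5\,\kappa^2n\,\Psi(\bar t/n)&\text{in the general model},\\ 2\sqrt{2n\bar t}&\text{in the separated model}.\end{cases} \tag{8}$$
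*Suppose in addition that $\mathcal X\subseteq[0,R]^n$, and that $\xi:=c-\hat c$ is independent of $(\mathcal X,\hat c)$ and has independent centered coordinates of variance at most $\varepsilon^2\sigma^2$. Then, with $\kappa:=1$ in the separated model,*
$$\bar t\le\frac{9\kappa R}{2\alpha\delta}\,n\varepsilon^2. \tag{9}$$

Bound (8) makes no assumption on the forecast errors. Reducing SPO+ risk therefore improves the guarantee on the search as well as the regret certificate.

Under the additional assumptions, $\mathbb E\log|\mathcal A|\le6n\varepsilon/\sqrt\alpha$ for every 0/1 polytope. For general LPs with $\alpha$, $\kappa$, and $R/\delta$ fixed, the bound is $O(n\varepsilon^{2/3}\log^{1/3}(1/\varepsilon))$ for small $\varepsilon$. The first rate cannot be improved by changing the score.

**Proposition 1 (Necessity).** *Let the observations be i.i.d., with $\mathcal X=[0,1]^n$, $\hat c$ uniform on $[-\frac12,\frac12]^n$, and $\xi$ independent and uniform on $\{\pm\varepsilon\}^n$, where $\varepsilon\le\frac12$. Consider any list of vertices, computed from $\hat c$ and the calibration sample, that contains $x^*(c)$ with probability at least $1-\alpha$. The list has more than $2^{n\varepsilon/2}$ elements with probability at least $1-\alpha-2e^{-n\varepsilon/4}$.*

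## 6 Conclusion

The smoothed number of near-optimal vertices follows a cube-root law for general linear programs and a square-root law for integral ones. Both laws are sharp in expectation, and they turn the output-sensitive guarantee for conformal regret refinement into an explicit bound.

Two questions remain open. For the worst-case median count, (4) and (6) differ by a factor of $\log^{1/3}(en/t)$ in the exponent. Also, our lower bounds concern the number of active pieces, so they do not rule out refinement algorithms that avoid listing them all.

## A Proofs

### A.1 The Exchange Inequality and the Upper Bound

**Basic solutions.** For a basis $B$, write $\bar B:=[n]\setminus B$. The coordinates of a vector of $L$ on $\bar B$ can be chosen freely and determine the vector. The same holds for the coordinates of a vector of $L^\perp$ on $B$.

Let $x^B\in w+L$ vanish on $\bar B$, and let $s^B\in c+L^\perp$ vanish on $B$. Explicitly,
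$$x^B_B=w_B+A_B^{-1}A_{\bar B}w_{\bar B},\qquad s^B_{\bar B}=c_{\bar B}-(A_B^{-1}A_{\bar B})^\top c_B .$$
The coordinates of $w$ and $c$ are independent and have densities, so almost surely none of these entries is zero. Vertices then correspond bijectively to bases with $x^B_B>0$.

If the LP has an optimum, some basis $B$ has $x^B_B>0$ and $s^B_{\bar B}>0$. For any feasible basis $B'$,
$$\Delta(x^{B'})=(s^B)^\top(x^{B'}-x^B)=\sum_{j\in B'\setminus B}x_j^{B'}s_j^B. \tag{10}$$
In particular, the optimal basis is unique.

**Proof of Lemma 1.** Fix $D\in\mathcal D$. Since $D\cup J$ and $D\cup K$ are both bases, the affine space $\{p\in L:p_{O\setminus D}=-w_{O\setminus D}\}$ is parametrized by $p_J$ and also by $p_K$. On this space, $p_K=Mp_J+\text{const}$ with $M$ invertible. Likewise, on $\{q\in L^\perp:q_D=-c_D\}$ we have $q_K=M'q_J+\text{const}$ with $M'$ invertible.

Let $\dot p$ and $\dot q$ be direction vectors of these two spaces. They are orthogonal, and their supports meet only within $I$. Thus
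$$0=\dot p_J^\top\dot q_J+\dot p_J^\top M^\top M'\dot q_J$$
for all $\dot p_J,\dot q_J$, so $M^\top M'=-\mathrm{Id}$. With $\mu_D:=|\det M|$, it follows that on $P_D\times Q_D$,
$$dp_K\,dq_J=\mu_D\,dp_J\,dq_J,\qquad dp_J\,dq_K=\mu_D^{-1}\,dp_J\,dq_J .$$

Define
$$F(p_K,q_J):=\prod_{j\in K}f_j(p_j)\prod_{i\in J}g_i(q_i),\qquad F'(p_J,q_K):=\prod_{i\in J}f_i(p_i)\prod_{j\in K}g_j(q_j).$$
The integrand in the lemma equals $(\mu_D^{1/2}F)(\mu_D^{-1/2}F')$. By Cauchy–Schwarz, the sum of the integrals is at most
$$\Big(\sum_D\int_{P_D\times Q_D}F^2\,dp_K\,dq_J\Big)^{1/2}\Big(\sum_D\int_{P_D\times Q_D}F'^2\,dp_J\,dq_K\Big)^{1/2}. \tag{11}$$

We claim that the sets $P_D\times Q_D$ have pairwise disjoint projections onto $(p_K,q_J)$. The argument is the usual one for uniqueness in monotone complementarity problems (Cottle, Pang, and Stone 1992). Suppose $(p,q)\in P_D\times Q_D$ and $(p',q')\in P_{D'}\times Q_{D'}$ have the same projection. Then $(p_i-p'_i)(q_i-q'_i)=0$ for every $i\in I$.

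Put $x:=(w+p)_O$ and $s:=(c+q)_O$, and define $x',s'$ similarly. These vectors are nonnegative, and $x^\top s=x'^\top s'=0$. Orthogonality gives
$$0=(p-p')^\top(q-q')=(x-x')^\top(s-s')=-x^\top s'-x'^\top s .$$
Hence $x^\top s'=0$, which forces $D\subseteq D'$. The two sets have equal size, so $D=D'$.

The same argument applies to the projections onto $(p_J,q_K)$. Each sum in (11) is therefore at most the integral over the whole coordinate space. So (11) is at most $\|F\|_2\|F'\|_2$, which is the stated product. ∎

**Proof of Theorem 1.** Rescale $w$ and $c$ so that $\delta=\sigma=1$. For disjoint $J,K$ of size $k\ge1$, define
$$Z_{J,K}:=\sum_{D\in\mathcal D}\mathbf 1\big\{x^{D\cup K}>0\text{ on }D\cup K,\ \ s^{D\cup J}>0\text{ off }D\cup J\big\}\prod_{j\in K}e^{-\beta\,x_j^{D\cup K}s_j^{D\cup J}} .$$
Let $B$ be optimal and let $B'\ne B$ be feasible. By (10), the weight of $x^{B'}$ in $Z(\beta)$ is the term with $D=B\cap B'$, $J=B\setminus B'$, and $K=B'\setminus B$. The nonoptimal vertices therefore contribute at most $\sum_{J,K}Z_{J,K}$.

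Put $\theta:=(1+\log\beta)/\beta$. We claim that
$$\mathbb E\,Z_{J,K}\le(3\kappa^4\theta)^k. \tag{12}$$
Condition on $w_O$ and $c_O$. The law of the remaining $4k$ variables is at most $\kappa^{4k}$ times a mixture of uniform laws on unit cubes. It thus suffices to prove the bound $(3\theta)^k$ when, for $i\in I$, $w_i$ is uniform on $[a_i,a_i+1]$ and $c_i$ is uniform on $[a'_i,a'_i+1]$.

Fix $D$, and put $p:=x^{D\cup K}-w$ and $q:=s^{D\cup J}-c$. These vectors are determined by $p_J=-w_J$ and $q_J=-c_J$, and do not depend on $w_K$ or $c_K$. The indicator in $Z_{J,K}$ says that $p\in P_D$, that $q\in Q_D$, and that $w_j+p_j>0$ and $c_j+q_j>0$ for all $j\in K$. Integrating over $(w_j,c_j)$ for one $j\in K$ produces the factor $h(p_j+a_j,\,q_j+a'_j)$, where
$$h(u,v):=\int_u^{u+1}\!\!\int_v^{v+1}e^{-\beta yz}\,\mathbf 1\{y,z>0\}\,dz\,dy .$$

Let $\psi(u):=\mathbf 1\{u>-1\}/\max\{1,u\}$. Then $h(u,v)\le\theta\,\psi(u)\psi(v)$, by the following cases.

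- If $u\le-1$ or $v\le-1$, then $h=0$.
- If $u,v\in(-1,1]$, translate the rectangle of integration to the origin. This can only increase the integrand, so $h\le\int_0^1\min\{1,1/(\beta y)\}\,dy=\theta$.
- If $u>1\ge v$, then $h\le\int_0^\infty e^{-\beta uz}dz=1/(\beta u)$. The case $v>1\ge u$ is symmetric.
- If $u,v>1$, then $h\le e^{-\beta uv}\le1/(\beta uv)$.

Now integrate over $(w_J,c_J)=-(p_J,q_J)$ and apply Lemma 1. For $i\in J$, the functions $f_i,g_i$ are indicators of unit intervals. For $j\in K$, they are translates of $\sqrt\theta\,\psi$. Since $\|\psi\|_2^2=3$, we obtain (12).

There are at most $n^{2k}/k!^2$ pairs $(J,K)$ of size $k$. Hence
$$\mathbb E\,Z(\beta)\le\sum_{k\ge0}\frac{(3\kappa^4n^2\theta)^k}{k!^2}\le\Big(\sum_{k\ge0}\frac{(\kappa^2n\sqrt{3\theta})^k}{k!}\Big)^2,$$
which is (3).

For (4), let $u:=t/n$. If $u>1$, use $|\mathcal V|\le2^n$. Otherwise put $\Lambda:=\log(e/u)\ge1$ and $\beta:=u^{-2/3}\Lambda^{1/3}\ge1$. Then
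$$1+\log\beta=1+\tfrac23(\Lambda-1)+\tfrac13\log\Lambda\le\Lambda .$$
So $\beta t=n\Psi(u)$ and $\sqrt\theta\le\Psi(u)$, which give
$$\beta t+\log\mathbb E\,Z(\beta)\le(1+2\sqrt3\,\kappa^2)\,n\Psi(u)\le4.5\,\kappa^2n\Psi(u). \tag{13}$$
Combining (13) with (2) proves (4). ∎

**Proof of Corollary 1.** (i) Put $\delta':=\delta/\|A\|_2$. In law, $b=Ag+b'$, where $g\sim\mathcal N(0,\delta'^2I)$ and $b'\sim\mathcal N(b^0,\delta^2I-\delta'^2AA^\top)$ are independent. Condition on $b'$, write $b'=Aw^0$, and apply Theorem 1 with $w=w^0+g$.

For the inequality form, add slack variables, so that $A=[\,W\ \ I\,]$. A cost $\tilde c$ on the enlarged vector induces the same gaps as the cost $[\,I\ \ {-W^\top}]\,\tilde c$ on $y$. Both block matrices have full row rank and norm $(1+\|W\|_2^2)^{1/2}$. Apply the preceding decomposition to both $b$ and $c$.

(ii) Take $\beta=1/t$ and put $z:=3\kappa^4n^2t\log(e/t)$. If $\Gamma\le\tau$, then $\sum_{J,K}Z_{J,K}\ge e^{-1}$. By (12) and Markov's inequality, this has probability at most $e\sum_{k\ge1}z^k/k!^2$. For $z\le1/3$, that quantity is at most $ez/(1-z/4)\le3z$. For $z>1/3$, the bound $3z$ is trivial. ∎

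### A.2 The Lower Bounds

We first build a block with $4d$ variables whose margin is at most $d^{-2}$ with constant probability, and then take a product of blocks. The main issue is that conditioning on optimality changes the law of the simplex tableau. The next lemma controls this change. Its proof is the standard conditioning calculation for the matrix $t$ distribution (Dickey 1967).

**Lemma 2 (A conditioned tableau entry).** *Let $d\ge2$ and $T=-G_1^{-1}G_2$, where $G_1,G_2$ are independent standard Gaussian $d\times d$ matrices. Fix indices $i,j$ and unit vectors $a,a'$ with $a_j^2\le\frac12$ and $a_i'^2\le\frac12$. Condition on values of $Ta$ and $T^\top a'$ that satisfy $\|Ta\|_2\le40$ and $|(T^\top a')_j|\le40$. Then each of the events $T_{ij}\ge1$ and $T_{ij}\le-1$ has probability at least an absolute constant $\gamma_1>0$.*

*Proof.* Given $G_1$, the density of $T$ is a constant times $|\det G_1|^de^{-\|G_1T\|_F^2/2}$. Integrate over $G_1$, using the substitution $G_1\mapsto G_1(I+TT^\top)^{1/2}$. This shows that $T$ has density proportional to $\det(I+TT^\top)^{-d}$.

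In orthonormal bases that begin with $a'$ and $a$, respectively, write
$$T=\begin{pmatrix}\lambda&u^\top\\ v&S\end{pmatrix}.$$
We are conditioning on $(\lambda,u,v)$. Set
$$S_0:=\frac{\lambda\,vu^\top}{1+\lambda^2},\qquad\Sigma_1:=I+\frac{vv^\top}{1+\lambda^2},\qquad\Sigma_2:=I+\frac{uu^\top}{1+\lambda^2}.$$
Taking the Schur complement of the principal block $\left(\begin{smallmatrix}1&\lambda\\-\lambda&1\end{smallmatrix}\right)$ gives
$$\det(I+TT^\top)=\det\begin{pmatrix}I&T\\-T^\top&I\end{pmatrix}=(1+\lambda^2)\det\begin{pmatrix}\Sigma_1&S-S_0\\-(S-S_0)^\top&\Sigma_2\end{pmatrix}.$$
Thus $S=S_0+\Sigma_1^{1/2}Y\Sigma_2^{1/2}$, where the $(d-1)\times(d-1)$ matrix $Y$ has conditional density proportional to $\det(I+YY^\top)^{-d}$. This law is invariant under left and right orthogonal maps.

For $M\succ0$, we have $\det(M+yy^\top)=\det(M)(1+y^\top M^{-1}y)$. Integrating out one column of $Y$ therefore replaces an exponent $-r$ by $-r+\frac12$, and the same holds for a row. After removing $d-2$ columns and $d-2$ rows, we find that $Y_{11}$ has density proportional to $(1+y^2)^{-2}$.

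Return to the original coordinates, where $v=Ta-\lambda a'$ and $u=T^\top a'-\lambda a$. By orthogonal invariance, $T_{ij}$ has the conditional law of $\mu+\nu Y_{11}$, where
$$\mu=\lambda a'_ia_j+a'_iu_j+v_ia_j+\frac{\lambda v_iu_j}{1+\lambda^2},\qquad \nu\ge\sqrt{(1-a_i'^2)(1-a_j^2)}\ge\tfrac12 .$$
The bound on $\nu$ uses $\Sigma_1,\Sigma_2\succeq I$. Since $|\lambda|,|v_i|\le40$ and $|u_j|\le80$, we have $|\mu|\le1760$. Take $\gamma_1:=\mathbb P\{Y_{11}\ge3522\}$. ∎

**The block.** Let $G$ be a standard Gaussian $d\times2d$ matrix, and put
$$A=\begin{pmatrix}G&0\\ I&I\end{pmatrix}\in\mathbb R^{3d\times4d}.$$
Let $w=(w^-,w^+)$ be uniform on $[0,1]^{4d}$ and let $c=(c^-,c^+)$ be standard Gaussian, with $G,w,c$ independent. Substitute $x=(w^-+p,\ w^+-p)$. Up to an additive constant, the LP becomes
$$\min\{g^\top p:\ Gp=0,\ -w^-\le p\le w^+\},\qquad g:=c^--c^+\sim\mathcal N(0,2I).$$
The point $p=0$ is feasible, and $\mathcal X\subseteq[0,2]^{4d}$.

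**Lemma 3 (One block).** *There are absolute constants $\gamma_0\in(0,1)$ and $d_0\ge3$ such that, for $d\ge d_0$,*
$$\mathbb P\{|\mathcal V_{1/d^2}|\ge2\}\ge\gamma_0,\qquad\mathbb E\,|\mathcal V_{1/(d^2\log d)}|\ge1+\gamma_0 .$$

*Proof.* A candidate vertex has a label $(B,\pi)$, where $B\subseteq[2d]$ has size $d$ and $\pi\in\{\pm1\}^{\bar B}$ records the tight bounds. Put $T:=-G_B^{-1}G_{\bar B}$ and
$$p_j:=\pi_jw_j^{\pi_j}\ \ (j\in\bar B),\qquad p_B:=Tp_{\bar B},\qquad q:=T^\top g_B .$$
Define the slacks and reduced costs
$$y_i:=w_i^{\operatorname{sign}p_i}-|p_i|\ \ (i\in B),\qquad s_j:=-\pi_j(g_j+q_j)\ \ (j\in\bar B).$$
Almost surely, exactly one label has all $y_i$ and $s_j$ positive, and it is the optimal one.

*Step 1: the optimal label is usually regular.* Call a label regular if
$$\|p\|_\infty\le1,\quad\|p_{\bar B}\|_2\ge\frac{\sqrt d}{40},\quad\|g_B\|_2\ge\frac{\sqrt d}6,\quad\|g_B\|_\infty\le d^{1/4},$$
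and the set $E:=\{j\in\bar B:|q_j|\le768\}$ has at least $d/2$ elements.

By the law of large numbers and a Gaussian tail bound, the following hold with probability tending to one:

- At most $d/4$ of the $4d$ numbers $w_i^\pm$ are below $1/32$.
- At most $d/2$ of the $2d$ numbers $|g_i|$ are below $1/4$.
- $\|g\|_1\le3d$ and $\|g\|_\infty\le d^{1/4}$.

These facts give the four norm bounds at the optimal label. Moreover, $\sum_js_j|p_j|=-g^\top p\le3d$ and $|q_j|\le s_j+|g_j|$, so $\sum_j|q_j||p_j|\le6d$. At least $3d/4$ indices $j\in\bar B$ have $|p_j|\ge1/32$, and at most $d/4$ of these can have $|q_j|>768$. For large $d$, the optimal label is therefore regular with probability at least $1/2$.

*Step 2: the remaining randomness.* Fix a label and condition on $(w^\pm_{\bar B},g_B,p_B,q)$. These data determine whether the label is regular. Given them, the coordinates of $w_B^\pm$ and $g_{\bar B}$ keep their original laws and are independent of $T$. Optimality restricts each of these coordinates separately.

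Now condition also on optimality of a regular label. The variables $y_i$, the variables $s_j$, and the matrix $T$ remain mutually independent, and they have three properties.

- Each $y_i$ is uniform on $[0,1-|p_i|]$. If $i^*$ minimizes $y_i$, then $\mathbb P\{y_{i^*}\le r\}\ge1-(1-r)^d\ge dr/2$ for $0\le r\le1/d$.
- For $j\in E$, the variable $s_j$ is a Gaussian of variance 2 and bounded mean, conditioned to be positive. Its density on $[0,1]$ is at least an absolute constant $\gamma_2>0$.
- For $i\in B$ and $j\in E$, the event $-\pi_j\operatorname{sign}(p_i)T_{ij}\ge1$ has probability at least $\gamma_1$.

The last property is Lemma 2 with $a=p_{\bar B}/\|p_{\bar B}\|_2$ and $a'=g_B/\|g_B\|_2$. Regularity gives its hypotheses for large $d$.

*Step 3: cheap edges.* Move $p_j$ away from its tight bound at unit speed, keeping the other tight bounds. The objective increases at rate $s_j$, and $y_i$ decreases at rate $-\pi_j\operatorname{sign}(p_i)T_{ij}$. If this rate is at least one for $i=i^*$, the edge ends at a vertex with gap at most $s_jy_{i^*}$. Different indices $j$ give different neighbors.

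Take the index $j\in E$ with the smallest $s_j$. With conditional probability at least $\frac12(1-e^{-\gamma_2/2})\gamma_1$, we have $y_{i^*}\le1/d$, $s_j\le1/d$, and rate at least one. This yields a neighbor with gap at most $d^{-2}$.

For $\tau=1/(d^2\log d)$, summing over $j\in E$ shows that the conditional expected number of neighbors with gap at most $\tau$ is at least
$$\frac d2\,\gamma_1\int_{d\tau}^1\gamma_2\,\frac{d\tau}{2s}\,\mathrm ds=\frac{\gamma_1\gamma_2}4\,d^2\tau\log\frac1{d\tau}\ge\frac{\gamma_1\gamma_2}4 .$$
Averaging over regular optimal labels, and counting the optimum itself, proves both claims. ∎

**Proof of Theorem 2.** For either claim of Lemma 3, averaging provides a fixed full-rank matrix $G$ for which that claim holds over $(w,c)$ alone. Take the block-diagonal sum of $k:=\lfloor n/(4d)\rfloor$ copies of the resulting block. Fix the remaining coordinates by $x_i=w_i$.

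The blocks are independent and their gaps add. For any $\tau_0$, the count $|\mathcal V_{k\tau_0}|$ is therefore at least the product of the block counts at threshold $\tau_0$. Put $u:=\tau/n$ and $\Lambda:=\log(e/u)$.

For (5), choose $d:=\max\{d_0,\lceil2/\Psi(u)\rceil\}$. Then $d^3\ge8/(u\Lambda)$ and
$$\log d\ge\log2+\tfrac13(\Lambda-1-\log\Lambda)\ge\Lambda/6 .$$
Hence $k/(d^2\log d)\le n/(4d^3\log d)\le\tau$, so $\mathbb E|\mathcal V_\tau|\ge(1+\gamma_0)^k$. Since $\Psi(u)\le1$, we have $d\le d_0/\Psi(u)$. Thus $k\ge n\Psi(u)/(4d_0)-1$, which gives (5).

For (6), choose $d:=\max\{d_0,\lceil u^{-1/3}\rceil\}$. Then $k/d^2\le\tau$ and $k\ge(n^2\tau)^{1/3}/(4d_0)-1$. The number of blocks with at least two vertices of gap at most $d^{-2}$ stochastically dominates $\mathrm{Bin}(k,\gamma_0)$. This binomial variable is at least $\lfloor\gamma_0k\rfloor$ with probability at least $1/2$. Therefore $|\mathcal V_\tau|\ge2^{\lfloor\gamma_0k\rfloor}$ with probability at least $1/2$, which gives (6). ∎

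### A.3 The Separated Model

A family $\mathcal F\subseteq\{0,1\}^n$ *shatters* $I\subseteq[n]$ if its restriction to $I$ is all of $\{0,1\}^I$. We use two classical facts.

- Every family $\mathcal F$ shatters at least $|\mathcal F|$ sets, counting the empty set (Pajor 1985).
- Every compact $S\subseteq\mathbb R^k$ satisfies $\operatorname{vol}(S)\le\operatorname{vol}((S-S)/2)$, by the Brunn–Minkowski inequality.

**Proof of Theorem 3.** Fix $I$ of size $k\ge1$, and condition on the costs outside $I$. Let $S\subseteq\mathbb R^I$ be the set of values $c_I$ for which $\chi(\mathcal V_\tau)$ shatters $I$. This set is a finite union of closed polyhedra.

Take $c_I,c'_I\in S$, and let $c,c'$ be the corresponding full cost vectors. Choose a vertex $u$, near-optimal for $c$, whose pattern on $I$ is $\chi_i(u)=\mathbf 1\{c_i>c'_i\}$. Choose a vertex $v$, near-optimal for $c'$, with the complementary pattern on $I$. By (1),
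$$\delta\,\|c_I-c'_I\|_1\le(c-c')^\top(u-v)=c^\top(u-v)+c'^\top(v-u)\le2\tau .$$
Thus $S$ is compact, and $(S-S)/2$ lies in the $\ell_1$ ball of radius $\tau/\delta$. It follows that $\operatorname{vol}(S)\le(2\tau/\delta)^k/k!$. So $I$ is shattered with probability at most $(2t)^k/k!$.

Since $\chi$ is injective, summing over $I$ proves the first inequality in (7). The second follows from $\sum_k(2nt)^k/k!^2\le e^{2\sqrt{2nt}}$. For the third, integrate the first:
$$\mathbb E\,Z(\beta)=\int_0^\infty\beta e^{-\beta t}\,\mathbb E|\mathcal V_{\delta\sigma t}|\,dt\le\sum_k\binom nk\Big(\frac2\beta\Big)^k .$$

On the cube, flipping the coordinates in $I$ away from the optimum costs $\sum_{i\in I}|c_i|$. The variables $|c_i|/\sigma$ are independent and uniform on $[0,1/2]$. For $t\le1/2$, this cost is at most $\tau$ with probability exactly $(2t)^k/k!$, which proves equality.

For $t\le n$, let $k:=\lfloor\sqrt{nt}/2\rfloor$, and assume $k\ge1$. Requiring each flipped coordinate to cost at most $\tau/k$ gives
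$$\mathbb E|\mathcal V_\tau|\ge\Big(\frac nk\Big)^k\min\Big\{1,\frac{2t}k\Big\}^k\ge2^k .\qquad∎$$

### A.4 Calibration

**Proof of Theorem 4.** The scores are nonnegative, and at least $\lfloor(N+1)\alpha\rfloor\ge(N+1)\alpha/2$ of the calibration scores are at least $\eta$. Hence $\mathbb E\eta\le2\,\mathbb E[s_{\mathrm{SPO+}}]/\alpha$, that is, $\mathbb E[\eta/(2\delta\sigma)]\le\bar t$.

By (2) and Jensen's inequality, for every $\beta>0$,
$$\mathbb E\log|\mathcal A|\le\beta\bar t+\log\mathbb E\,Z(\beta).$$
This step needs no independence between $\eta$ and the test instance. In the general model, apply (13) if $0<\bar t\le n$, and use $|\mathcal A|\le2^n$ if $\bar t>n$. In the separated model, the right side is at most $\beta\bar t+2n/\beta$, and we minimize over $\beta$. If $\bar t=0$, let $\beta\to\infty$. This proves (8).

For (9), put $z(c):=\min_{x\in\mathcal X}c^\top x$ and $\hat v:=x^*(\hat c)$. The regret of $\hat v$ under the cost $\hat c+\xi$ is
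$$H(\xi):=z(\hat c)+\xi^\top\hat v-z(\hat c+\xi)\ge0 .$$
Let $v:=x^*(c)$ and $\hat\Delta:=\hat c^\top(v-\hat v)$. Expanding the score gives the identity of Zhao, Jiang, and Qi (2026b):
$$s_{\mathrm{SPO+}}=-z(\hat c-\xi)-z(\hat c+\xi)+2\hat c^\top v=H(\xi)+H(-\xi)+2\hat\Delta .$$
Comparing $\hat v$ with $v$ under the cost $\hat c+2\xi$ gives $H(2\xi)\ge2H(\xi)+\hat\Delta$. Therefore
$$s_{\mathrm{SPO+}}\le H(-\xi)+2H(2\xi). \tag{14}$$

Since $\xi$ is centered and independent of $\hat v$, we have $\mathbb EH(\xi)=\mathbb E[z(\hat c)-z(\hat c+\xi)]$. Add the coordinates of $\xi$ one at a time. At step $i$, condition on everything except $\hat c_i$ and $\xi_i$. As a function of the $i$-th cost $y$, the function $-z$ is an affine function plus $\sum_la_l(y-y_l)_+$, with $a_l\ge0$ and $\sum_la_l\le R$.

The affine part contributes nothing in expectation. The function $y\mapsto\mathbb E(y+\xi_i)_+-y_+$ is nonnegative and has integral $\mathbb E\xi_i^2/2$. The density of $\hat c_i$ is at most $\kappa/\sigma$, so step $i$ contributes at most $\kappa R\sigma\varepsilon^2/2$.

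Thus $\mathbb EH(\xi)\le\kappa R\sigma n\varepsilon^2/2$. Applying this estimate to $-\xi$ and $2\xi$ in (14) yields $\mathbb E[s_{\mathrm{SPO+}}]\le\frac92\kappa R\sigma n\varepsilon^2$, which is (9). ∎

**Proof of Proposition 1.** Let $M:=|\{i:|\hat c_i|<\varepsilon\}|\sim\mathrm{Bin}(n,2\varepsilon)$. By the Chernoff bound, $\mathbb P\{M<n\varepsilon\}\le e^{-n\varepsilon/4}$. Given $\hat c$ and the calibration sample, $x^*(c)$ is uniform on a set of $2^M$ vertices. The list $\mathcal C$ therefore satisfies
$$1-\alpha\le\mathbb P\{|\mathcal C|>2^{n\varepsilon/2}\}+e^{-n\varepsilon/4}+2^{-n\varepsilon/2}.$$
Since $2^{-n\varepsilon/2}\le e^{-n\varepsilon/4}$, the claim follows. ∎
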